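# Communication and round complexity of outlier-robust inference from distributed Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small an outlier-robust confidence ball can be when the data are processed in separate bags. Each of $s$ nodes stores $b$ of the $n=sb$ observations from a $p$-variate Gaussian location model with identity covariance. An adversary who knows where the data are stored replaces a small fraction $\varepsilon$ of them. If each node sends one message of $B$ bits, long enough to hold a vector, the minimax squared radius is, up to logarithmic factors,

$$\frac pn+\varepsilon^2+\frac{\varepsilon p}{b+sB/p}.$$

The same rate holds for linear regression with standard Gaussian design and noise, bounded coefficients and $b\ge p$. The last term is absent for clean data and negligible for pooled data, but in general it can dominate by a power of $n$. We also prove a lower bound for arbitrary $T$-round protocols, and give a $T$-round filter for the location model with communication nearly linear in $p$. For fixed $\varepsilon$, $n$ proportional to $p$, bags polynomially smaller than $p$, and messages from nearly linear length up to polynomially shorter than a bag, the minimax location radius is $p^{\Theta(1/T)}$ up to constant factors. In that regime $\Theta(\log p)$ rounds are necessary and sufficient for a dimension-free radius.

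## I. Introduction

Large data sets are commonly stored on many computing nodes, and they commonly contain gross errors. An inference method for such data should move little data between nodes, resist outliers, and give confidence regions about as small as those available from the pooled data.

The bag of little bootstraps (BLB) [2] analyzes small bags separately and averages the results. Basiri, Ollila and Koivunen [1] combined it with the fast and robust bootstrap (FRB) [3] in order to meet all three requirements. Their BLFRB method is analyzed in fixed dimension, and its robustness is measured by the breakdown point within one bag. This leaves open whether any method that summarizes bags separately can be as accurate under contamination as a centralized one.

In this paper we answer that question for Gaussian models with known covariance, when the adversary knows where the observations are stored. The centralized squared error is of order $p/n+\varepsilon^2$ [4]. With one round of messages, each long enough to hold a vector, there is an additional term $\varepsilon p/N$, up to logarithmic factors. Here $N=b+sB/p$ is essentially the largest number of raw observations that can be examined in one place, either in a bag or at the fusion center. No summary of the bags improves on this.

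We then ask how much interaction removes the loss. We prove a lower bound for every number $T$ of rounds, with no restriction on the form of the messages. For the location model with $n\ge p$, we give a filter that comes within a factor of order $p^{27/T}\sqrt{\log(1/\varepsilon)}$ of the centralized radius. In the high-dimensional regime of Theorem IV.4, the two bounds show that the number of rounds needed is of order $\log p$. That conclusion holds even for independent observations from a mixture of two Gaussians, so random assignment to bags does not avoid it.

Section II reviews related work. Section III states the problem and the two procedures. Section IV contains the theorems, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Related methods

### A. Robust processing of bags

In BLFRB [1], each bag computes an MM-estimate and linearized bootstrap replicates, and the resulting uncertainty estimates are averaged. Feng, Xu and Mannor [5] combine local robust estimates by a median and study the breakdown point. They also point out that shuffling distributed data may be prohibitively expensive. Both methods use one round.

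Byzantine-robust learning [6] and estimation under manipulation attacks [7] allow a fraction of the nodes or messages to be corrupted. In our setting all nodes are honest, but every bag may be contaminated.

### B. Lower bounds on communication

Communication bounds for clean Gaussian data are given in [8], [9]. Without outliers, one rounded mean vector per node attains the centralized rate. Dudeja and Hsu [14] bound the communication needed to find hidden directions in tensor PCA and related problems. Simchowitz, El Alaoui and Recht [13] prove a logarithmic lower bound for eigenvector computation by showing that information grows at most geometrically. Their algorithms may only make matrix–vector queries.

We borrow this growth principle, the use of Fisher information for transcripts [10], and its conversion to mutual information by a logarithmic Sobolev inequality [11]. We also use the interactive data-processing inequality of Hadar, Liu, Polyanskiy and Shayevitz [12]. To these we add a contamination scheme that is invisible within each bag, and a splitting of the noise that yields the growth bound for arbitrary messages.

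### C. High-dimensional robust estimation

Iverson, Kamath, Mouzakis and Smith [15] show that replacing a fraction $\varepsilon$ of $N$ Gaussian observations can move any rate-optimal estimator by order $\varepsilon+\sqrt{\varepsilon p/N}$. Chen, Ding, Majid and McKelvie [16] recover the clean sample mean to essentially this accuracy. These are centralized results. Our repair step follows [16] and the resilience argument of [17].

Filtering goes back to [18]. The filters of [19], [20] use polylogarithmically many iterations, and [20] gives a low-memory version with polylogarithmically many passes. We use their stability conditions and sketched scores. The reduction to $O(\log p)$ rounds comes from continuing the power iteration while the weights change.

## III. Robust confidence balls for distributed data

### A. Problem formulation

We consider two models for $n=sb$ independent clean observations.

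- **Location:** $x_i\sim\mathcal N(\theta,I_p)$, with $\|\theta\|\le\sqrt p$.
- **Regression:** $y_i=z_i^\top\theta+e_i$, with independent $z_i\sim\mathcal N(0,I_p)$ and $e_i\sim\mathcal N(0,1)$, and $\|\theta\|\le1$.

Each node stores $b$ observations. An adversary who knows $\theta$, the data and their storage replaces at most $\varepsilon n$ observations. Throughout, $1/n\le\varepsilon\le1/200$, and $\varepsilon$ is known.

A protocol has $T$ rounds. In each round all nodes simultaneously broadcast messages of predetermined lengths. A message may depend on the sender's bag, all earlier messages, and public or private coins. The coins are independent of the contaminated data. Each node sends at most $B\ge1$ bits in total. The estimate $\hat\theta$ is computed from the messages and public coins. Computation is unrestricted.

Let $R_T$ be the infimum of the radii $r$ for which some protocol satisfies

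$$\Pr\{\|\hat\theta-\theta\|\le r\}\ge0.9$$

for every admissible $\theta$ and adversary. Lower bounds on $R_T$ also apply to bootstrap regions of any shape computed from the messages. Indeed, if a region has coverage $0.95$ and has diameter at most $r$ with probability $0.95$, any of its points is such an estimate.

We write $L=\log(3np)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. The constants $C_0,C_1,\dots$ are fixed and sufficiently large.

### B. A one-round procedure

For regression, put $x_i=y_iz_i$, which has mean $\theta$. Define

$$\omega(u)=C_0L(\sqrt{pu}+u).$$

Let $\mathcal G$ be the set of points of the grid $(np)^{-2}\mathbb Z^p$ with norm at most $2\omega(1)$. Call a sample from $\mathcal G$ *regular* if some vector $\nu$ satisfies

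$$\Big\|\sum_{i\in S}(x_i-\nu)\Big\|\le\omega(|S|)\quad\text{for every index set }S.\tag{1}$$

The *repaired mean* of a sample is the mean of a regular sample that differs from it in the fewest entries. It may take exponential time to compute.

**Algorithm 1.**

1. Move every observation to a nearest point of $\mathcal G$. Put $m=\min\{b,\lfloor B/(C_1pL)\rfloor\}$.
2. If $b\ge sm$, node $j$ sends its repaired mean $t_j$. Put $r_0=5\omega(b)/b$. The center chooses a report $t_*$ that has more than half of the reports within distance $2r_0$ (any report if there is none). It replaces each report farther than $4r_0$ from $t_*$ by $t_*$, and returns the average.
3. If $b<sm$, each node sends its sum and $m$ observations drawn at random without replacement. Let $J$ be the pooled subsample. The center returns
$$\hat\theta=\bar x-\bar x_J+(\text{repaired mean of }J).$$

In step 3 the subsample serves only to estimate the displacement caused by the outliers. The sampling error is still that of all $n$ observations.

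### C. An interactive procedure for location

Put $\delta=C_2\big(\sqrt{p/n}+\varepsilon\log(1/\varepsilon)\big)$, $H=C_3\delta n$ and $\ell=\lceil C_4L\rceil$. For weights $w_i\in[0,1]$, let $\mu_w$ be the weighted mean, and define

$$\Sigma_w=\frac1n\sum_iw_i(x_i-\mu_w)(x_i-\mu_w)^\top,\qquad A_w=\frac{\Sigma_w-(1-2\delta)I}{\delta}.$$

**Algorithm 2.** Project the observations onto the centered ball of radius $C_4\sqrt{pL}$, and set all $w_i=1$. Run epochs $e=0,\dots,e_{\max}$.

At the start of epoch $e$, put $q=\lceil(3/2)^e\rceil$. Draw public $p\times\ell$ matrices $V_1,\dots,V_q$ with independent uniform entries $\pm\ell^{-1/2}$. For $t=1,\dots,q$, set $Q=V_t/\|V_t\|_F$ and perform three rounds.

1. Each node sends the coordinatewise median of its vectors $Q^\top x_i$. Let $\hat\nu$ be the coordinatewise median of these reports. Set $f_i=\|Q^\top x_i-\hat\nu\|^2$ if this exceeds $H/(\varepsilon n)$, and $f_i=0$ otherwise.
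2. The nodes send their shares of
$$F(\beta)=\sum_i\frac{w_if_i}{1+\beta f_i},\qquad\beta\in\{0\}\cup\{2^l:l\in\mathbb Z,\ |l|\le C_5L\}.$$
Choose the smallest $\beta$ whose reported value is at most $9H$. Replace $w_i$ by $w_i/(1+\beta f_i)$.
3. The nodes send their shares of $\sum w_i$, $\sum w_ix_i$ and $\sum w_ix_ix_i^\top V_{t'}$ for $t'>t$. Replace each such $V_{t'}$ by $A_wV_{t'}$.

Return $\mu_w$. Every transmitted number is rounded to $O(L^2)$ bits.

## IV. Statistical properties

### A. One round

**Theorem IV.1.** *Let $B\ge CpL$ and*

$$r^2=\frac pn+\varepsilon^2+\frac{\varepsilon p}{b+sB/p}.$$

*In the location model, $cr^2\le R_1^2\le CL^3r^2$. In the regression model with $b\ge p$, we have $cr^2/L\le R_1^2\le CL^3r^2$. Algorithm 1 attains the upper bounds.*

In the construction behind the lower bound, each bag taken alone has exactly the law of a clean sample with a random center. Nevertheless, the outliers of all bags pull in a common direction.

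### B. Several rounds

**Theorem IV.2.** *Let $\varepsilon b\ge2$, $T\ge1$ and*

$$\Delta_T=\frac{\varepsilon p}{b}\min\left\{1,\ \left[\frac{pb}{sB}\left(\frac{\varepsilon b}{s(p+b)}\right)^{T-1}\right]^{1/(2T-1)}\right\}.$$

*In the location model,*

$$R_T^2\ge c\,(p/n+\varepsilon^2+\Delta_T).$$

*In the regression model with $b\ge p$, the same holds with $\Delta_T$ replaced by $\Delta_T/\log(1/\varepsilon)$.*

**Theorem IV.3.** *In the location model, let $n\ge p$, $T\ge3$ and $B\ge CpL^5$. Then Algorithm 2, with a suitable $e_{\max}$, gives*

$$R_T\le C\,p^{27/T}\left(\sqrt{p/n}+\varepsilon\sqrt{\log(1/\varepsilon)}\right).$$

The next theorem shows that the dependence on $T$ has the right form.

**Theorem IV.4.** *Fix $\varepsilon\le1/200$, $D\ge1$ and $0<\eta<1/2$. In the location model, suppose that*

$$p\le n\le Dp,\qquad b\le p^{1-\eta},\qquad CpL^5\le B\le bp^{1-\eta}.$$

*There is $c'=c'(\varepsilon,D)>0$ such that, for every $T\ge3$,*

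$$c'\,p^{\eta/(8T)}\le R_T\le C\,p^{27/T}.$$

*Hence, as $p\to\infty$, the least number of rounds that achieves a given sufficiently large constant radius is $\Theta(\log p)$. The lower bound holds even for protocols that need only work on independent samples from mixtures $(1-\varepsilon')\mathcal N(\theta,I)+\varepsilon'\mathcal N(\theta',I)$, where $\varepsilon'=\varepsilon/20$.*

## V. Examples

The examples below are consequences of the theorems; no simulation is involved.

### A. Bags of size $n^\gamma$

Take $b=n^\gamma$ with $\gamma\in[0.6,0.9]$, as in [1]. Suppose each bag reports a bounded number of vectors, such as an estimate and coordinatewise bootstrap quantiles. Then $B$ is of order $pL$.

Up to logarithmic factors, Theorem IV.1 shows that one round attains the centralized rate at every $\varepsilon$ if $b\ge\sqrt{np}$. Otherwise, at $\varepsilon=\sqrt{p/n}$, the squared radius is inflated by the factor $\sqrt{np}/b$.

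**Table I.** Inflation of the minimax squared radius at $\varepsilon=\sqrt{p/n}$, ignoring logarithms.

| $p$ | $\gamma=0.6$ | $\gamma=0.7$ | $\gamma=0.8$ |
|---|---|---|---|
| $n^{0.2}$ | $1$ | $1$ | $1$ |
| $n^{0.4}$ | $n^{0.1}$ | $1$ | $1$ |
| $n^{0.6}$ | $n^{0.2}$ | $n^{0.1}$ | $1$ |

Removing the inflation in one round takes $B\approx p\,\varepsilon b$. Thus a node must send about as many vectors as it has outliers.

### B. A fixed number of nodes

Fix a small $\varepsilon$, and take $b=p$, $s=\lceil\varepsilon^{-2}\rceil$ and $B\le p^{2-\eta}$, with $p$ large. Then $\Delta_T=\varepsilon$ whenever $T\le\eta\log p/(4\log(1/\varepsilon))$. For all these rounds the location radius stays above $c\sqrt\varepsilon$, although the messages may have nearly quadratic length. With $O(\log p)$ rounds and $CpL^5$ bits, Algorithm 2 reaches $C\varepsilon\sqrt{\log(1/\varepsilon)}$.

## VI. Conclusion

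For Gaussian location, and for Gaussian regression with $b\ge p$, we determined the one-round cost of robustness up to logarithmic factors. For location in the regime of Theorem IV.4, we determined the order of the number of rounds that removes this cost.

Three limitations remain. The constants in the exponents of Theorem IV.4 do not match. The interactive upper bound is proved only for location. The sharp one-round lower bound uses an adversary who knows the bags, and the one-round rate under independent contamination may be smaller.

## Appendix

We use the following published results. Information is measured in nats.

**(a) Gaussian logarithmic Sobolev inequality** [22, Ch. 5]. If $v\sim\mathcal N(v_0,\sigma^2I)$ with $\sigma\le1$, and $\Pi$ is finite-valued with smooth likelihood, then
$$I(v;\Pi)\le\tfrac12\,\mathbb E\|\nabla_v\log P(\Pi\mid v)\|^2.$$
This is the usual inequality applied to each $P(\pi\mid\cdot)$ and summed over $\pi$.

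**(b) Symmetric strong data processing** [12, (16)–(19) and Theorem 5]. Suppose the coordinate pairs of $(h,g)$ are i.i.d. bivariate Gaussian with correlation at most $\rho$ in absolute value. Two parties with private coins hold $h$ and $g$, and alternately send messages $M_1,O_1,M_2,O_2,\dots$, forming $\Pi$. Then
$$\sum_rI(g;M_r\mid\text{past})+\sum_rI(h;O_r\mid\text{past})\le\rho^2I(g,h;\Pi).$$

**(c) Concentration** [21, Theorem 5]. Let $Y\ge0$ be a function of independent variables, and let $Y^{(l)}$ result from redrawing the $l$th one. If $\sum_l(Y-Y^{(l)})_+^2\le KY$, then
$$\log\mathbb Ee^{\lambda(Y-\mathbb EY)}\le\frac{K\lambda^2\,\mathbb EY}{1-K\lambda},\qquad0<\lambda<1/K.$$

**(d) Entropy inequality** [22, Ch. 4]. We have $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$. In particular, a standard Gaussian vector conditioned on an event of probability $q$ has a mean of squared norm at most $2\log(1/q)$.

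**(e) Gaussian matrices** [23]. A standard Gaussian $m\times p$ matrix has norm at most $\sqrt m+\sqrt p+t$ with probability at least $1-e^{-t^2/2}$. If $m\ge p$, its least singular value is at least $\sqrt m-\sqrt p-t$ with the same probability.

### Proof of Theorem IV.1

The lower bounds follow from Theorem IV.2, proved below, because $\Delta_1=\varepsilon p/\max\{b,sB/p\}$. If $\varepsilon b<2$, the third term of $r^2$ is at most $\varepsilon p/s\le2p/n$. Step 1 of that proof, which does not use $\varepsilon b\ge2$, then suffices.

For the upper bounds, write $x_i^\circ$ for the clean vectors.

*Regularity.* In the location model, a centered sum of $u$ clean vectors is $\mathcal N(0,uI)$. Gaussian concentration and a union bound over at most $n^u$ sets of each size $u$ give (1) with $\nu=\theta$ and bound $\omega/2$, with probability $0.99$.

In regression, put $v=1+\|\theta\|^2$. Then $z_i=y_i\theta/v+\xi_i$, where $\xi_i$ is centered Gaussian, independent of $y_i$, with covariance at most $I$. Thus
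$$x_i^\circ-\theta=(y_i^2/v-1)\theta+y_i\xi_i.$$
With probability $0.995$ we have $\max y_i^2\le CL$. The same union bound, conditionally on the $y_i$, gives the same conclusion.

In both models $\mathbb E\|\bar x^\circ-\theta\|^2\le Cp/n$. Therefore, with probability $0.98$, the rounded clean sample satisfies (1) with $\nu=\theta$, and its mean is within $C\sqrt{p/n}$ of $\theta$. We work on this event, with all vectors rounded. Sums of grid vectors can be sent exactly in $O(pL)$ bits.

*Repair.* Suppose a sample of size $N$ differs from a regular one in $u\le N/4$ entries. Its repair differs from that regular sample in $d\le2u\le N/2$ entries. Let $\nu,\nu'$ be the centers of the two regular samples.

Applying (1) to $d$ common entries gives $d\|\nu-\nu'\|\le2\omega(d)$. Applying it to the $d$ differing entries then shows that the two sums differ by at most $4\omega(d)$. Hence
$$\|\text{repaired mean}-\text{clean mean}\|\le4\omega(2u)/N.\tag{2}$$

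*The case $b\ge sm$.* Let bag $j$ contain $u_j$ replacements. At most $4\varepsilon s$ bags have $u_j>b/4$. By (1) and (2), all other reports lie within $r_0$ of $\theta$. Thus $\|t_*-\theta\|\le3r_0$, those reports are retained, and every report after modification is within $7r_0$ of $\theta$. By concavity of $\omega$,
$$\|\hat\theta-\bar x^\circ\|\le\frac{4\omega(2\varepsilon b)}b+32\varepsilon r_0\le CL\left(\varepsilon+\sqrt{\varepsilon p/b}\right).$$

*The case $b<sm$.* Put $N=sm$ and $d_i=x_i-x_i^\circ$. Then
$$\hat\theta-\bar x^\circ=(\bar d-\bar d_J)+(\text{repaired mean of }J-\bar x_J^\circ).$$
Given the data, the first term has mean zero and second moment at most
$$\frac1{Nn}\sum_i\|d_i\|^2\le\frac{CL^2\varepsilon p}N.$$
With probability $0.98$, the set $J$ contains at most $50\varepsilon N\le N/4$ replacements. By (2) and Chebyshev's inequality, $\|\hat\theta-\bar x^\circ\|\le CL(\varepsilon+\sqrt{\varepsilon p/N})$ with conditional probability $0.97$.

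Finally, $sm\ge c\min\{n,sB/(pL)\}$, which gives the stated bound. ∎

The lower bounds rest on two lemmas.

**Lemma 1.** *If $g\sim\mathcal N(0,I_p)$ and $I(g;\hat g)\le p$, then $\Pr\{\|\hat g-g\|\le e^{-5}\sqrt p\}\le1/2$.*

*Proof.* Bounding the density by its maximum shows that a ball of this radius has Gaussian measure at most $e^{-9p/2}$. Data processing, applied to the indicator of the event, bounds its probability by $(p+\log2)/(9p/2)<1/2$. ∎

For the second lemma, let $a\in\mathbb R^b$ be a random vector with the following properties, for some $k\ge1$:

- $\|a\|\le1$ and $\mathbb Eaa^\top\preceq(C/b)I$;
- its coordinates split into independent blocks, and redrawing one block moves $a$ by at most $C/\sqrt k$.

Let $0<\rho\le1$, $\kappa\ge0$, and $\sigma>0$ with $1-\rho^2\le\sigma^2\le1$. Take copies $a_j$ of $a$, standard Gaussian vectors $g,\zeta_j,\xi_j\in\mathbb R^p$, and standard Gaussian $b\times p$ matrices $Z_j,E_j$, all independent. Node $j$ receives the rows of $X_j$, where

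$$\begin{aligned}h_j&=\rho g+\sigma\zeta_j,\\G_j&=a_jh_j^\top+(I-a_ja_j^\top)^{1/2}Z_j+\kappa\mathbf 1\xi_j^\top,\\X_j&=(G_j+E_j)/\sqrt2.\end{aligned}\tag{3}$$

**Lemma 2.** *Let $\Pi_t$ be the first $t$ rounds of a deterministic protocol run on (3). There are numbers $U_t\ge0$, with $U_0=0$, such that $I(g;\Pi_t)\le\rho^2U_t$ and*

$$U_{t+1}\le C\left[\frac{sB}b+\frac{p+b}k\Big(s\,I(a_1;G_1)+\rho^2(1+s\rho^2)U_t\Big)\right].\tag{4}$$

*Proof.* Each event $\{\Pi_t=\pi\}$ is a rectangle $\bigcap_j\{X_j\in\mathcal A_j(\pi)\}$. Here $\mathcal A_j(\pi)$ is the set of bags on which node $j$ sends its messages in $\pi$ when it receives the earlier ones. Define
$$u_{j,t}=\mathbb E\big\|\mathbb E[E_j^\top a_j\mid\Pi_t,g,h_j]\big\|^2,\qquad U_t=\sum_ju_{j,t}.$$
Clearly $U_0=0$.

*Step 1: information about $g$ and $h_j$.* The vector $g$ enters $X_j$ only through a shift of $E_j$ by $\rho a_jg^\top$. Differentiating the Gaussian density gives
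$$\nabla_g\log P(\Pi_t\mid g)=\rho\sum_j\mathbb E[E_j^\top a_j\mid\Pi_t,g].$$
Given $(\Pi_t,g)$, the nodes are independent. So the expected inner product of summands $j\ne l$ equals $\mathbb E\langle E_j^\top a_j,E_l^\top a_l\rangle=0$. Similarly,
$$\nabla_{h_j}\log P(\Pi_t\mid g,h_j)=\mathbb E[E_j^\top a_j\mid\Pi_t,g,h_j].$$
By (a) and Jensen's inequality,
$$I(g;\Pi_t)\le\rho^2U_t,\qquad I(h_j;\Pi_t\mid g)\le u_{j,t}.\tag{5}$$

*Step 2: information about $a_j$.* Fix $j$ and omit its index. Let $M_r$ be its message in round $r$, and $O_r$ the messages of all other nodes. The matrix $E$ is independent of $(a,G)$, and $M_r$ is determined by $(G,E,\Pi_{r-1})$. Therefore
$$\begin{aligned}I(a;\Pi_t\mid G)&\le I(a;\Pi_t\mid G,E)\\&\le\sum_{r\le t}I(a,G,E;O_r\mid\Pi_{r-1},M_r)\\&\le\sum_{r\le t}I(h;O_r\mid\Pi_{r-1},M_r).\end{aligned}$$
For the last inequality, $(a,G,E)$ is independent of the other bags given $h$, and conditioning on a rectangle preserves this independence.

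A party holding $h$ can simulate node $j$ with private coins. A party holding $g$ can simulate all the others. The squared correlation of their inputs is $\rho^2/(\rho^2+\sigma^2)\le\rho^2$. Hence (b) and (5) give
$$I(a;G,\Pi_t)\le I(a;G)+\rho^2(\rho^2U_t+u_{j,t}).\tag{6}$$

*Step 3: the next message.* Put $W=(\Pi_t,M_{t+1})$. The set $\mathcal A_j(\Pi_{t+1})$ is determined by $W$. Given $(\Pi_{t+1},g,h,a,G)$, the matrix $E$ is standard Gaussian conditioned on $(G+E)/\sqrt2$ belonging to this set. Its conditional mean $\Gamma$ is therefore a function of $(W,G)$ alone. By Jensen's inequality,
$$u_{j,t+1}\le\mathbb E\|\Gamma^\top a\|^2.\tag{7}$$

The same description at time $t$ shows that $E$ and $a$ are independent given $(G,\Pi_t)$. Thus
$$I(a;\Gamma)\le I(a;G,W)=I(a;G,\Pi_t).\tag{8}$$

Now fix $G$ and all other bags. These are independent of $E$, and the conditioning sets above partition the values of $E$ into at most $2^B$ cells. By (d), $\mathbb E\|\Gamma\|_F^2$ is at most twice the mean entropy of this partition. So
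$$\mathbb E\|\Gamma\|_F^2\le2B.\tag{9}$$

*Step 4: decoupling $\Gamma$ from $a$.* Put $R=2(\sqrt b+\sqrt p)$ and $\tilde\Gamma=\Gamma\min\{1,R/\|\Gamma\|\}$. Jensen's inequality and (e) give
$$\mathbb E\|\Gamma-\tilde\Gamma\|^2\le\mathbb E(\|E\|-R)_+^2\le2e^{-b/2}\le2/b.$$

Fix a matrix $A$ with $\|A\|\le R$, and put $Y=\|A^\top a\|^2$. When $Y>0$, set $v=AA^\top a/\sqrt Y$, so that $\|v\|\le R$. If block $l$ is redrawn, then
$$(Y-Y^{(l)})_+\le2\sqrt Y\,|\langle v,a-a^{(l)}\rangle|.$$
The blocks have disjoint supports, so $\sum_l(Y-Y^{(l)})_+^2\le KY$ with $K=CR^2/k$. By (c),
$$\log\mathbb Ee^{Y/(2K)}\le\frac{\mathbb EY}K\le\frac{C\|A\|_F^2}{Kb}.$$

Apply (d) to the law of $a$ given $\Gamma$, with $A=\tilde\Gamma$, and average. This yields
$$\mathbb E\|\tilde\Gamma^\top a\|^2\le\frac Cb\,\mathbb E\|\Gamma\|_F^2+2K\,I(a;\Gamma).$$
Combining this with the truncation bound and (6)–(9), and summing over $j$, proves (4). ∎

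Lemma 2 holds for every value of the coins, which are independent of the data. The resulting bounds on $I(g;\hat\theta)$ therefore hold for randomized protocols too.

### Proof of Theorem IV.2

*Step 1: the centralized terms.* In either model, the laws $P_\theta$ and $P_0$ of one observation have divergence $\|\theta\|^2/2$.

Take $\theta=g/(5\sqrt n)$ and no contamination. This $\theta$ is admissible with probability at least $0.96$, and the data carry at most $p$ nats about $g$. Lemma 1 gives $R_T^2\ge cp/n$.

Next take $\|\theta\|=\varepsilon/10$. By Pinsker's inequality, $P_\theta$ and $P_0$ are within $\varepsilon/20$ in total variation. By coupling and Markov's inequality, an adversary can turn a $P_\theta$ sample into a $P_0$ sample with probability $0.95$. Hence $R_T\ge\varepsilon/20$.

*Step 2: the contamination.* Let $k=\lfloor\varepsilon b/2\rfloor$. Divide a bag into $k$ blocks whose sizes $b_l$ differ by at most one. Independently in each block, mark a uniformly chosen index $i_l$. For $i$ in block $l$, set
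$$a_i=\alpha\big(b_l\mathbf 1\{i=i_l\}-1\big),\qquad\alpha^{-2}=\sum_lb_l(b_l-1).$$
Then $\|a\|=1$, $\mathbb Ea=0$, and $\alpha^2$ is of order $\varepsilon/b$. The covariance of block $l$ is $\alpha^2(b_lI-\mathbf 1\mathbf 1^\top)\preceq(C/b)I$. Redrawing it moves $a$ by at most $\sqrt2\alpha b_l\le C/\sqrt k$.

Use (3) with $\sigma^2=1-\rho^2$ and $\kappa=\rho\alpha$. Since $h_j$ is standard Gaussian, the law of $G_j$ given $a_j$ does not depend on $a_j$. Thus $I(a_j;G_j)=0$.

Given $(g,a_j)$, the matrix $G_j$ has mean $\rho a_jg^\top$ and independent columns with covariance
$$I-\rho^2a_ja_j^\top+\rho^2\alpha^2\mathbf 1\mathbf 1^\top.$$
All unmarked coordinates of $a_j$ equal $-\alpha$, so on them this covariance is the identity. The unmarked rows of $X_j$ are therefore independent $\mathcal N(\mu,I)$ vectors, with
$$\mu=-\rho\alpha g/\sqrt2.$$
An adversary can produce (3) from a clean sample with mean $\mu$. It chooses the marks and redraws the marked rows from their conditional law. This takes at most $\varepsilon n/2$ replacements.

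*Step 3: location.* Put $\tau=(p+b)/(\varepsilon b)$, and define $\rho_*$ by $\Delta_T=\rho_*^2\varepsilon p/b$.

If $s\rho_*^2\le1$, then $\Delta_T\le p/n$. If $\tau s\rho_*^4\le1$, then $\Delta_T\le\varepsilon^{3/2}\sqrt{p/n}\le\varepsilon^2+p/n$. In both cases Step 1 proves the theorem, for both models.

Otherwise put $x=\tau s\rho_*^4>1$ and $\rho^2=c_1\rho_*^2$, with $c_1$ a small absolute constant. Then (4) gives $U_{t+1}\le CsB/b+(x/2)U_t$. Consequently,
$$I(g;\Pi_T)\le Cc_1\rho_*^2\,\frac{sB}b\,x^{T-1}\le Cc_1p\le p,\tag{10}$$
where the middle inequality follows from the definition of $\rho_*$. Also $\|\mu\|\le\sqrt p$ with probability at least $0.99$. Lemma 1 now gives $R_T^2\ge c\rho^2\alpha^2p\ge c\Delta_T$.

*Step 4: regression.* Let $\Lambda^2=2\log(200/\varepsilon)$. Using its coins, each node converts a row $x_i$ of (3) into a pair $(y_i,z_i)$:
$$y_i\sim\mathcal N(0,1),\qquad t_i=\frac{y_i}\Lambda\mathbf 1\{|y_i|\le\Lambda\},\qquad z_i=t_ix_i+\sqrt{1-t_i^2}\,\xi_i',$$
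where $\xi_i'$ is standard Gaussian.

Put $\theta=\mu/\Lambda$. Let $P'_\theta$ be the law under which $y\sim\mathcal N(0,1)$ and $z\mid y\sim\mathcal N(y\theta,I)$. Given $g$ and the marks, the unmarked pairs are independent, and each has a law within $\varepsilon/200$ of $P'_\theta$ in total variation. Both $P'_\theta$ and $P_\theta$ are centered Gaussian with covariance determinant one. Hence
$$\mathrm{KL}(P'_\theta\|P_\theta)=\tfrac12\Big(\mathbb E_{P'_\theta}\big[\|z\|^2+(y-z^\top\theta)^2\big]-p-1\Big)=\tfrac12\|\theta\|^4.$$

Since $b\ge p$, we have $\mathbb E\|\theta\|^2\le Cc_1\varepsilon$. For small $c_1$, it follows that $\|\theta\|^2\le\varepsilon/100$ with probability $0.99$. On this event, Pinsker's inequality couples each unmarked pair to a clean regression pair with mismatch probability at most $\varepsilon/100$. With probability $0.98$ there are at most $\varepsilon n/2$ mismatches.

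Thus the converted data agree with an admissibly contaminated regression sample with probability at least $0.97$. Bound (10) applies to the conversion followed by any regression protocol. Lemma 1 gives $R_T^2\ge c\rho^2\alpha^2p/\Lambda^2$, as required. ∎

The next lemma allows the power iteration to continue while the weights change.

**Lemma 3.** *If $A_1\succeq\dots\succeq A_q\succ0$, then $\|A_q\cdots A_1\|\ge\|A_q\|^q$.*

*Proof.* Let $v_q$ be a leading unit eigenvector of $A_q$, and put $v_{t-1}=A_tv_t/\|A_tv_t\|$. For $t\ge2$,
$$v_{t-1}^\top A_{t-1}v_{t-1}\ge v_{t-1}^\top A_tv_{t-1}=\frac{v_t^\top A_t^3v_t}{v_t^\top A_t^2v_t}\ge v_t^\top A_tv_t.$$
Hence $\|A_tv_t\|\ge v_t^\top A_tv_t\ge\|A_q\|$ for every $t$. It follows that $\|A_1\cdots A_qv_q\|\ge\|A_q\|^q$. Taking transposes proves the claim. ∎

### Proof of Theorem IV.3

We may assume $T\le\lceil3L\rceil$, since further rounds change the claimed bound only by a constant. Let $e_{\max}$ be the largest integer with $18(3/2)^{e_{\max}}\le T$, or $0$ if $T<18$. The algorithm then uses at most $T$ rounds, and $(2/3)^{e_{\max}}\le27/T$. Each node sends $O(pL^3)$ numbers, hence $O(pL^5)$ bits.

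*Step 1: stability.* Write $d_i=x_i-\theta$ and $d_i^\circ=x_i^\circ-\theta$. Put $\delta_0=\delta/C_2$. By (e) and a union bound, with probability $0.99$ no clean point is moved by the projection, and
$$\Big\|\frac1n\sum_id_i^\circ\Big\|\le C\sqrt{\frac pn},\qquad\Big\|\frac1n\sum_id_i^\circ d_i^{\circ\top}-I\Big\|\le C\delta_0,\qquad\Big\|\sum_{i\in S}d_i^\circ d_i^{\circ\top}\Big\|\le C\delta_0n\tag{11}$$
for all $|S|\le\lceil2\varepsilon n\rceil$. Fix such data and their contamination.

Let $\mathcal O$ be the set of replaced indices. We maintain the invariant
$$\sum_{i\notin\mathcal O}(1-w_i)\le\sum_{i\in\mathcal O}(1-w_i).\tag{12}$$
Under (12), at most $2\varepsilon n$ weight is missing from the clean sample. By convexity, the last bound in (11) extends to such fractional subsets. With the Cauchy–Schwarz inequality this gives
$$\Big\|\frac1n\sum_{i\notin\mathcal O}w_id_id_i^\top-I\Big\|\le C\delta_0,\qquad\Big\|\frac1n\sum_{i\notin\mathcal O}w_id_i\Big\|\le C\left(\sqrt{p/n}+\sqrt{\varepsilon\delta_0}\right).\tag{13}$$

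A weighted second-moment matrix is smallest, in the semidefinite order, when centered at the weighted mean. Hence $A_w$ decreases when the weights decrease. Put $M_w=n^{-1}\sum_{i\in\mathcal O}w_id_id_i^\top$. For large $C_2$, (13) gives $(1-\delta)I\preceq\Sigma_w\preceq(1+\delta)I+M_w$, and so
$$I\preceq A_w\preceq3I+M_w/\delta.\tag{14}$$

Next put $d=\mu_w-\theta$. By (13), $\Sigma_w\succeq(1-\delta)I+M_w-dd^\top$. Thus $\|M_w\|\le\delta\|A_w\|+\|d\|^2$. Also
$$(1-2\varepsilon)\|d\|\le C\left(\sqrt{p/n}+\sqrt{\varepsilon\delta}\right)+\sqrt{\varepsilon\|M_w\|}.$$
Together these yield
$$\|\mu_w-\theta\|\le C\left(\sqrt{p/n}+\sqrt{\varepsilon\delta\|A_w\|}\right).\tag{15}$$

*Step 2: one filtering step.* Let $v$ be a column of $Q$. By (11), fewer than $n/4$ observations, replacements included, satisfy $|v^\top d_i|>C\|v\|$. Thus fewer than half of the local medians are farther than $C\|v\|$ from $v^\top\theta$. Since $\|Q\|_F=1$, we get $\|\hat\nu-Q^\top\theta\|\le C$, including rounding.

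For large $C_3$, (11) now shows that any set of at most $\lceil\varepsilon n\rceil$ unreplaced points has $\sum\|Q^\top x_i-\hat\nu\|^2\le H$. So fewer than $\lceil\varepsilon n\rceil$ unreplaced points have $f_i>0$, and
$$\sum_{i\notin\mathcal O}f_i\le H.$$

The reported values of $F$ are accurate to within $H$. A suitable $\beta$ exists because $F(\beta)\le n/\beta$, and it satisfies $F(\beta)\le10H$.

If $\beta>0$, the value of $F$ at the preceding grid point exceeds $8H$. Passing to the next grid point reduces $F$ by at most a factor of two. This includes the passage from zero, since the smallest positive grid point has $\beta\max_if_i\le1$. Hence $F(\beta)\ge4H$.

The total weight removed is $\beta F(\beta)$, while the unreplaced points lose at most $\beta H$. Thus (12) is preserved. For the new weights,
$$\operatorname{tr}(Q^\top M_wQ)\le\frac2n\big(F(\beta)+H\big)+C\varepsilon\le C\delta.\tag{16}$$

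*Step 3: the sketches.* Within an epoch, let $A_t$ be the exact matrix $A_w$ after step $t$. Put $P_t=A_t\cdots A_1$ and $P_0=I$.

When $V_t$ is used, it equals $P_{t-1}$ times its initial value, apart from rounding. All data norms and all $\|A_t\|$ are at most $e^{CL}$, and there are $O(L)$ multiplications. So $O(L^2)$ bits keep the rounding error below $1/10$ in operator norm. By (14), all singular values of $P_{t-1}$ are at least one, so this error is also relative.

The initial value of $V_t$ has not influenced any earlier weight. It is therefore independent of $P_{t-1}$. Apply the Johnson–Lindenstrauss lemma for random signs [24] to the vectors $P_{t-1}^\top v$, where $v$ is any $d_i$ or coordinate vector. With probability $0.99$, at every step and for all these $v$,
$$\tfrac13\|P_{t-1}^\top v\|^2\le\|V_t^\top v\|^2\le3\|P_{t-1}^\top v\|^2.$$

With (14) and (16), this gives $\operatorname{tr}(P_{t-1}^\top A_tP_{t-1})\le K\|P_{t-1}\|_F^2$ for an absolute constant $K$. Therefore $\|P_t\|_F^2\le K\|A_t\|\,\|P_{t-1}\|_F^2$. By Lemma 3,
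$$\|A_q\|^{2q}\le p\prod_{t\le q}K\|A_t\|.\tag{17}$$

*Step 4: the epochs.* Let $\lambda_e=\log(\|A_w\|/K)$ at the end of epoch $e$. For $e=0$ we have $q=1$, and (17) gives $\lambda_0\le\log p$. For later epochs, (17) and monotonicity give
$$\lambda_e\le\tfrac12(2/3)^e\log p+\tfrac12\lambda_{e-1}.$$
By induction, $\lambda_e\le2(2/3)^e\log p$. At termination, $\|A_w\|\le Kp^{54/T}$. Substitute this in (15), and use $\varepsilon\delta\le C(p/n+\varepsilon^2\log(1/\varepsilon))$. ∎

### Proof of Theorem IV.4

The upper bound is Theorem IV.3.

For the lower bound, use (3) with $\sigma=1$, $\kappa=0$ and $a_i=(\chi_i-\varepsilon')/\sqrt b$, where the $\chi_i$ are independent Bernoulli$(\varepsilon')$ variables. The assumptions of Lemma 2 hold with $k=b$.

Given $g$, all rows are independent draws from a mixture of the stated form, with $\theta=-\varepsilon'\rho g/\sqrt{2b}$. With probability $0.95$, at most $\varepsilon n$ rows come from the second component. So this instance also applies to the replacement model.

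Given $a_1$, the columns of $G_1$ are independent $\mathcal N(0,I+\rho^2a_1a_1^\top)$ vectors. Comparing with the standard Gaussian law gives $I(a_1;G_1)\le p\rho^4/4$.

Put $\rho^2=\lambda b/p$, where $1\le\lambda\le p^{\eta/4}$. Then
$$s\rho^2\le D\lambda,\qquad\frac Bb\le p^{1-\eta},\qquad\frac{p+b}b\,I(a_1;G_1)\le\lambda^2b\le p^{1-\eta/2}.$$
Recursion (4) becomes $U_{t+1}\le Csp^{1-\eta/2}+CD\lambda^2U_t$. Hence, for some $K\ge1$ depending only on $D$,
$$I(g;\Pi_T)\le p^{1-\eta/2}(K\lambda^2)^T.$$

Choose $\lambda=K^{-1/2}p^{\eta/(4T)}$. If $\lambda\ge1$, this information is at most $p$, and $\theta$ is admissible with probability $0.99$. Lemma 1 gives
$$R_T^2\ge c\,\varepsilon'^2\rho^2p/b=c\,\varepsilon'^2\lambda.$$
If $\lambda<1$, then $p^{\eta/(8T)}\le K^{1/4}$. The clean-data bound $R_T^2\ge cp/n\ge c/D$ then suffices, and clean data are the mixture with $\theta'=\theta$. ∎
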